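# Count-Min Sketch with Conservative Updates: The Heavily Loaded Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count-Min Sketch with Conservative Updates (CMS-CU) hashes each item of a stream to $d$ out of $m$ counters and increments the smallest of them. We study CMS-CU with ideal hash functions on a stream of $T$ distinct items, for every fixed $d\ge2$ and large $m$. We prove the following.

1. For every $T\ge Cm\ln m$, however large, the empirical distribution of the counters is with high probability within $m^{-c}$ of a travelling wave that depends only on $d$.
2. In the same range, the largest counter is $\log_d\ln m$ above the average and the smallest is $\beta^{-1}\ln m$ below it, up to errors bounded in probability. The speed of the wave determines $\beta$.
3. On the time scale $T\asymp m^2$, the position of the wave fluctuates as a Brownian motion. This gives the limit law of the estimation error for $Cm\ln m\le T=O(m^2)$. It also shows that the fluid approximation is accurate for $T=o(m^2)$ and fails for $T\asymp m^2$.

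The first two results extend to i.i.d. streams with item probabilities at most $m^{-1-\delta}$, for fixed $\delta>0$. If up to $m^{1-\delta}$ heavy items are added, they still hold for the counters that these items do not use.

## 1 Introduction

A stream often contains too many different items to give each one a counter. Count-Min Sketch (CMS) [7] lets items share counters. Every arrival increments $d$ hashed counters, and a query returns their minimum. Under the *conservative update* rule [6, 10], an arrival increments only those of its counters that attain this minimum.

The rule never increases the error, but it couples the counters. In CMS, a counter is a sum of independent contributions. In CMS-CU, its growth depends on its rank among all the others. The coupling matters most when the stream is much longer than the sketch, which is the regime sketches are built for. We determine the state of CMS-CU in this regime.

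### 1.1 Previous results

Bianchi et al. [4] introduced the model in which every step selects $d$ counters uniformly at random, and approximated it by differential equations. Ben Mazziane and Marfoq [2] identified this model with a stream of distinct items under ideal hashing, and conjectured that such a stream maximizes the expected error. For general $m$ and $d$, they bounded the error through finite Markov chains that are evaluated numerically.

For $d=m-1$, they solved the model and found that the *counters gap*, the largest counter minus the smallest, does not grow with $T$. They compared this with $d$-choice balanced allocations, whose maximum load stays within $\log_d\ln m+O(1)$ of the average for every $d\ge2$ [3]. They also noted that the accuracy of the approximation in [4] had not been established.

### 1.2 Contributions

We settle both matters for every fixed $d\ge2$.

Theorem 5.1 shows that the differential equations converge exponentially fast to a travelling wave. Theorem 5.2 shows that the random sketch has the shape of this wave at any time $T\ge Cm\ln m$, and locates both extreme counters. In particular, uniformly in such $T$, the counters gap is
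$$\frac{\ln m}{\beta}+\frac{\ln\ln m}{\ln d}+O_{\Pr}(1).$$

Theorem 6.1 identifies the randomness that remains. The shape of the wave forgets past fluctuations, whereas its position accumulates them and converges to a Brownian motion. This yields the law of the error, a two-term expansion of its mean, and the horizon $m^2$ of the fluid approximation. Our results neither use nor decide the conjecture of [2].

Section 2 fixes notation and Section 3 reviews related work. Section 4 states the assumption behind Theorem 5.2. Sections 5 and 6 present the theorems, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Notation and Problem Formulation

Fix $d\ge2$ and put $w=m/d$. As in [2], there is a single array, and item $i$ is mapped to a $d$-subset $\mathbf h(i)$ of its $m$ counters. The counters $Y_u(t)$ start at $0$. At step $t$, item $r_t$ increments every counter of minimal value in $\mathbf h(r_t)$. We write $\bar Y$, $Y_{\max}$ and $Y_{\min}$ for the average, largest and smallest counter.

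**Assumption 2.1 (Uniform Counters Selection).** The sets $\mathbf h(r_t)$ are independent uniform $d$-subsets.

The *estimation error* $e^*(T)$ is the error for an item absent from the stream. It is the minimum of $Y_u(T)$ over an independent uniform $d$-subset.

A *profile* is a non-increasing sequence $x=(x_k)_{k\in\mathbb Z}$ with limits $1$ at $-\infty$ and $0$ at $+\infty$. It encodes the distribution $\mu_k=x_k-x_{k+1}$, whose mean we denote by $\bar x$. The step profile $H^j$ is $H^j_k=\mathbf 1(k\le j)$. The profile of the sketch is
$$X_k(t)=\frac1m\,\#\{u:Y_u(t)\ge k\}.$$

With one unit of time equal to $w$ steps, the *fluid equation* is
$$x_k'=F_k(x):=x_{k-1}^{d-1}(x_{k-1}-x_k).\tag{1}$$
We denote its flow by $S_s$ and put $x^*(s)=S_sH^0$. The flow preserves profiles, since an Euler step of size at most $1$ replaces $x_k$ by a point of $[x_k,x_{k-1}]$. Moreover $(x_{k-1}^d-x_k^d)/d\le F_k(x)\le x_{k-1}-x_k$, so
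$$\frac1d\le\bar x'=\sum_kF_k(x)\le1.\tag{2}$$

Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameter $\delta$ below, never on $m$ or $T$. We always assume that $m$ exceeds such a constant.

## 3 Related Work

Einziger and Friedman [9] and Ben Mazziane et al. [1] study the error of CMS-CU on i.i.d. streams in terms of the item probabilities. Fusy and Kucherov [12] prove that, on uniform streams, the relative error vanishes below the peelability threshold of the hash hypergraph. Well above that threshold, they observe experimentally that the counters *saturate* around a common value [13]. Proposition 4.1 and Theorem 5.2 prove saturation in a sharp form for catalogs of at least $m^{1+\delta}$ items.

If only one minimal counter were incremented, the process would be $d$-choice allocation, whose heavily loaded case was solved by Berenbrink et al. [3]. From that area we borrow the exponential potential of Peres et al. [17], and the idea of Talwar and Wieder [19] of refining a crude bound over the last $O(m\ln m)$ steps.

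Incrementing all tied counters creates two new difficulties. The potential need not decrease when most counters are tied. Also, the sum of the counters is random, so neither the speed nor the position of the bulk is known in advance.

Travelling waves for rank-based particle systems were studied by Greenberg et al. [15]. For jump sizes with a density, Stolyar [18] proved that stationary distributions concentrate on the wave. There, ties are broken at random and the speed is explicit.

Our analysis of (1) adapts the single-crossing argument of Kolmogorov, Petrovskii and Piskunov [16], the barriers of Fife and McLeod [11], and the squeezing method of Chen [5]. Deriving a diffusion from the asymptotic phase is an established method for noisy oscillators; see [14].

## 4 Near-Uniform Counters Selection Assumption

Under Assumption 2.1, a counter of value $y$ is incremented with probability
$$\frac1w\prod_{i=1}^{d-1}\frac{mX_y-i}{m-i}=\frac1w\Big(X_y^{d-1}-\frac1m\binom d2X_y^{d-2}(1-X_y)+O(m^{-2})\Big).\tag{3}$$
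Theorem 5.2 needs only an averaged form of the leading term.

**Assumption 4.1 (Near-Uniform Counters Selection).** The counters start at $0$ and are adapted to a filtration $(\mathcal F_t)$. Step $t+1$ adds $1$ to each counter in a set $I$ of size at most $d$. For a fixed $\delta\in(0,1)$, with $\varepsilon=m^{-\delta}$, every $t$ and every monotone $g:\mathbb Z\to[0,\infty)$ satisfy
$$\Big|\,w\,\mathbb E_t\sum_{u\in I}g(Y_u)-\sum_ug(Y_u)X_{Y_u}^{d-1}\Big|\le\varepsilon\sum_ug(Y_u).\tag{4}$$
Here $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $Y$ and $X$ are taken at time $t$.

By (3), Assumption 2.1 implies Assumption 4.1 with $\delta=1/2$. The weaker assumption also covers streams in which items recur indefinitely.

**Proposition 4.1.** *Fix $\delta\in(0,1)$, and let the items have independent uniform hash sets. Suppose that at most $m^{1-\delta}$ heavy items occupy arbitrary predetermined positions of the stream. Suppose that the other positions hold independent draws from a distribution on the remaining, light, items, with all probabilities at most $m^{-1-\delta}$.*

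*Consider the counters used by no heavy item, observed after each light arrival. With probability at least $1-1/m$ over the hash sets, they satisfy Assumption 4.1 with parameter $\delta/4$ and with their number in place of $m$.*

The proof is in Appendix B. After conditioning on the heavy arrivals, the proposition applies, for small $\delta$, to any Zipf stream with a fixed exponent below $1$ and at least $m^{1+\eta}$ items, where $\eta>0$ is fixed.

## 5 Travelling Wave and Counters Gap

**Theorem 5.1.** *For every $d\ge2$, there are $\tau>0$ and a smooth bijection $\varphi:\mathbb R\to(0,1)$, with $\varphi'>0$ and $\varphi(0)=1/2$, such that*
$$\varphi'(z)=\varphi(z+\tau)^{d-1}\big(\varphi(z+\tau)-\varphi(z)\big).\tag{5}$$
*Thus $W_k(s)=\varphi(s-k\tau)$ solves (1). Moreover:*

1. *$1+\frac12+\dots+\frac1d<\tau<d$.*
2. *Let $\beta$ be the positive root of $\beta=\tau(1-e^{-\beta})$. For $z\ge0$,*
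$$1-\varphi(z)\asymp e^{-\beta z/\tau},\qquad-\ln\varphi(-z)\asymp d^{\,z/\tau}.$$
3. *There is $\theta_0$ such that $\|x^*(s)-W(\theta_0+s)\|_1\le Ce^{-cs}$ for all $s\ge0$.*

*Sketch proof.* Each level of $x^*$ fills more gradually than the previous one, while a moment bound limits the spreading. The limiting shape is $\varphi$. Any profile with exponential tails can then be trapped between two perturbed translates of the wave, whose distance shrinks geometrically. Appendix C gives the details. ∎

By (2), the map $s\mapsto\overline{W(s)}$ has a Lipschitz inverse $\vartheta$. We call $\theta(t)=\vartheta(\bar Y(t))$ the *phase* of the sketch. Since $\vartheta(y+1)=\vartheta(y)+\tau$, we have $\theta(t)=\tau\bar Y(t)+O(1)$.

**Theorem 5.2.** *Under Assumption 4.1, the following properties hold for every $T\ge Cm\ln m$.*

1. *With probability at least $1-m^{-c}$, $\ \|X(T)-W(\theta(T))\|_1\le m^{-c}$.*
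2. *With probability at least $1-m^{-c}$, $\ |Y_{\max}(T)-\bar Y(T)-\log_d\ln m|\le C$.*
3. *For every $j\ge0$,*
$$\Pr\Big(\Big|\bar Y(T)-Y_{\min}(T)-\frac{\ln m}\beta\Big|>j\Big)\le Ce^{-cj}+m^{-c}.$$

*Sketch proof.* We correct the exponential potential by the fraction of tied pairs of counters, which restores a negative drift. The profile therefore has exponential tails at any given time. We restart (1) shortly before $T$, and the stability of the wave gives Property 1. The extremes are located by following the counters over the last $O(m\ln m)$ steps. Appendix D gives the details. ∎

Thus the average counter alone determines the empirical distribution, up to a small error. Above the average, CMS-CU is as well balanced as $d$-choice allocation. The leading term of its gap comes from counters that lag behind.

## 6 Phase Diffusion and Estimation Error

It remains to locate the wave. Let $B$ be a standard Brownian motion.

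**Theorem 6.1.** *Under Assumption 2.1, there are $b\in\mathbb R$ and $\sigma>0$, depending only on $d$, such that the following properties hold as $m\to\infty$.*

1. *The process $r\mapsto\theta(\lfloor rm^2\rfloor)-dmr$ converges in law to $\theta_0+br+\sigma B(r)$, for uniform convergence on compact subsets of $(0,\infty)$.*
2. *If $T\ge Cm\ln m$ and $T/m^2\to r\in[0,\infty)$, then*
$$\sup_k\Big|\Pr(e^*(T)\ge k)-\mathbb E\Big[\varphi\Big(\frac{dT}m+\theta_0+br+\sigma B(r)-k\tau\Big)^d\Big]\Big|\to0.$$
3. *Uniformly over all $T\ge0$,*
$$\mathbb E[e^*(T)]=\frac T\tau\Big(\frac dm+\frac{b+o(1)}{m^2}\Big)+O(1).$$
4. *The distance $\|X(T)-x^*(T/w)\|_\infty$ tends to $0$ in probability if $T=o(m^2)$. It does not if $T/m^2\to r\in(0,\infty)$.*

*Sketch proof.* We assign to a profile the phase of the wave to which it converges under (1). Along the sketch, this quantity has increments of mean $1/w+O(m^{-2})$ and variance of order $m^{-2}$. We average both over one period of the wave and apply the martingale central limit theorem. Appendix E gives the details. ∎

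Consider the Markov chain $\boldsymbol\Delta(t)$ of [2], which counts the counters at each distance from the minimum. It determines $\theta(t)$ modulo $\tau$. By Property 4, the laws of $\boldsymbol\Delta(T)$ and $\boldsymbol\Delta(T+\lfloor\tau w/2\rfloor)$ are asymptotically singular when $Cm\ln m\le T=o(m^2)$. Hence this chain needs $\Omega(m^2)$ steps to mix, although the wave forms within $O(m\ln m)$ steps.

## 7 Conclusion

For fixed $d$, a heavily loaded CMS-CU on distinct items is a travelling wave with a diffusing position. This description determines the counters gap up to a bounded error. It also gives the law of the estimation error up to times of order $m^2$.

The constants $\tau$, $b$ and $\sigma$ are defined through (1), and we have no closed form for them. We have not treated values of $d$ that grow with $m$, or streams with $\Theta(m)$ items of probability $\Theta(1/m)$.

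## A Useful Lemmas

We write $\Delta V=V(t+1)-V(t)$ and $f(p,p')=p_+^{d-1}(p-p')$.

**Lemma A.1.** *Let $x(s)$ and $y(s)$ be profiles solving (1).*

1. *If $U$ is bounded, $U_k'\ge f(U_{k-1},U_k)$ and $U(0)\ge x(0)$, then $U(s)\ge x(s)$ for $s\ge0$. The same holds with these three inequalities reversed.*
2. *The difference $D=x-y$ satisfies*
$$D_k'=A_kD_{k-1}-B_kD_k,\tag{6}$$
*with $0\le B_k\le1$ and $\max(x_{k-1},y_{k-1})^{d-1}/d\le A_k\le d$.*

*Proof.* We have $f(p_1,p')\le f(p_2,p')$ whenever $p_1\le p_2$ and $0\le p'\le p_2$. Take $p'=x_k$ and use the local Lipschitz continuity of $f$. For $E=x-U$, or $E=U-x$ in the reversed case, this gives $E_k'\le C(E_{k-1})_++C|E_k|$. Gronwall's inequality for $\sup_k(E_k)_+$ proves the first claim.

For the second claim, integrate the gradient of $f$ along a segment. On $\{0\le p'\le p\le1\}$ we have $p^{d-1}\le\partial_1f\le d$ and $-\partial_2f=p^{d-1}$. ∎

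The same argument gives a comparison principle for every system of the form (6) with bounded coefficients and $A_k\ge0$.

**Lemma A.2.** *There are $\alpha,K>0$, depending only on $d$, with the following property. Let $\mathcal K$ be the set of profiles with $\sum_k\mu_ke^{\alpha|k-\bar x|}\le K$. Under Assumption 4.1, for every $t\ge0$,*
$$\mathbb E\,\frac1m\sum_ue^{\alpha|Y_u(t)-\bar Y(t)|}\le C,\qquad\Pr(X(t)\notin\mathcal K)\le Cm^{-4}.$$

*Proof.* Let $\Phi_\alpha=m^{-1}\sum_ue^{\alpha Y_u}$ and $\Gamma=\Gamma_\alpha=\Phi_\alpha\Phi_{-\alpha}$, with $0<\alpha\le1$. By Jensen's inequality, $m^{-1}\sum_ue^{\alpha|Y_u-\bar Y|}\le2\Gamma$. So it suffices to bound $\Gamma$.

*Drift of $\Gamma$.* Put $p_y=X_y^{d-1}$. Since $\Delta\Phi_\alpha\,\Delta\Phi_{-\alpha}\le0$, (4) gives
$$w\mathbb E_t\Delta\Gamma\le-\alpha\sum_{y,y'}\mu_y\mu_{y'}e^{\alpha(y-y')}(p_{y'}-p_y)+C\alpha(\alpha+\varepsilon)\Gamma.$$
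The terms with $y<y'$ contribute at most $\alpha$. Both $e^{\alpha(y-y')}$ and $(p_{y'}-p_y)_+$ are non-decreasing in $y$ and non-increasing in $y'$. By Harris's inequality, they are positively correlated under $\mu\otimes\mu$. Therefore
$$w\mathbb E_t\Delta\Gamma\le-\alpha J\Gamma+\alpha+C\alpha(\alpha+\varepsilon)\Gamma,$$
where
$$J=\sum_{y,y'}\mu_y\mu_{y'}(p_{y'}-p_y)_+=\sum_k(p_k-p_{k+1})X_{k+1}(1-X_{k+1}).$$

*Correction for ties.* Let $Q=\sum_k\mu_k^2$, so that $|\Delta Q|\le2/w$. Put $\eta=1/(20d)$. If some $X_j$ lies in $[\eta,1-\eta]$, the terms with $k<j$ give
$$J\ge\eta\int_{1-\eta}^1(1-x)(d-1)x^{d-2}\,dx=:3\kappa.$$
Otherwise some $\mu_j$ exceeds $1-2\eta$. Applying (4) to indicators of half-lines, we then get
$$w\mathbb E_t\Delta Q=2\sum_k\mu_k(\mu_{k-1}p_{k-1}-\mu_kp_k)+O(\varepsilon)\le(1-Q)-2(1-2\eta)^{d+1}+O(\varepsilon)\le-1.$$
In both cases, $-J+\kappa w\mathbb E_t\Delta Q\le-\kappa$.

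Let $V=\Gamma(1+\kappa\alpha Q)$. As $|\Delta\Gamma|\le C\alpha\Gamma$, the cross term in $\Delta V$ is $O(\alpha^2\Gamma/w)$. Hence there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$,
$$w\mathbb E_t\Delta V\le-\kappa\alpha V/4+2\alpha.$$
With $\xi_i=V(i)-\mathbb E_{i-1}V(i)$, iteration gives
$$V(t)\le2+\frac8\kappa+\sum_{i\le t}\Big(1-\frac{\kappa\alpha}{4w}\Big)^{t-i}\xi_i.\tag{7}$$
In particular, $\mathbb E\Gamma_\alpha(t)\le C$ for $\alpha\le\alpha_0$.

*Concentration.* Take $\alpha=\alpha_0/8$. By (4) and $|I|\le d$, we have $\mathbb E_t|\Delta\Phi_{\pm\alpha}|^8\le Cm^{-8}\Phi_{\pm\alpha_0}$. Also $\Phi_{\pm\alpha}^8\le\Phi_{\pm\alpha_0}$. Thus $\mathbb E|\xi_i|^8\le Cm^{-8}\,\mathbb E\Gamma_{\alpha_0}(i-1)\le Cm^{-8}$.

By the Burkholder and Minkowski inequalities, martingale differences satisfy $\|\sum\zeta_i\|_8^2\le C\sum\|\zeta_i\|_8^2$. So the sum in (7) has $L^8$ norm $O(m^{-1/2})$. It exceeds $1$ with probability $O(m^{-4})$. ∎

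**Lemma A.3.** *Under Assumption 4.1, let $n_0=\lfloor c_0w\ln m\rfloor$, where $c_0>0$ is a small enough constant. For every $t_0$, with probability at least $1-m^{-4}$,*
$$\max_{i\le3n_0}\|X(t_0+i)-S_{i/w}X(t_0)\|_\infty\le m^{-c}.$$

*Proof.* By (4), $w\mathbb E_t\Delta X_k=F_k(X)+O(\varepsilon)$. Also $|\Delta X_k|\le1/w$. Given $\mathcal F_{t_0}$, at most $3mn_0$ coordinates can change. By Azuma's inequality, their martingale parts all stay below $m^{-1/4}$ with the stated probability.

The field $F$ is $(d+1)$-Lipschitz on profiles. Gronwall's inequality therefore bounds the distance by $Cm^{3(d+1)c_0}(m^{-1/4}+\varepsilon\ln m)$. ∎

## B Proof of Proposition 4.1

Condition on the hash sets of the heavy items. Let $U$ be the set of counters that they miss, so $|U|\ge m-dm^{1-\delta}$. Here $X$ denotes the profile of $U$.

On the counter values, a non-negative monotone function is a non-negative combination of indicators of half-lines. It is therefore enough to prove (4) for such an indicator. It selects a set $A=\{u\in U:Y_u<k\}$ or $A=\{u\in U:Y_u\ge k\}$. Put $j=|A|$ and assume $j\ge1$.

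For a $d$-set $E\subseteq U$, let $\xi^-(E)$ be the number of counters of $A$ incremented when $E$ is selected. Put $\xi^-(E)=0$ if $E\not\subseteq U$, and
$$\xi^+(E)=\xi^-(E)+|E\cap A|\,\mathbf 1(E\not\subseteq U).$$
For every $E$, the true number lies between $\xi^-(E)$ and $\xi^+(E)$. For uniform $E$, both have mean $w^{-1}\sum_{u\in A}(X_{Y_u}^{d-1}+O(m^{-\delta}))$.

The functions $\xi^\pm$ depend on the state only through $A$, the weak order of its counters, and the type of half-line. There are at most $2(2m)^j$ possibilities. Fix one, and let $(P_i)$ be the distribution of the light items.

The sum $\sum_iP_i\,\xi^\pm(\mathbf h(i))$ has independent terms in $[0,dm^{-1-\delta}]$ and mean at most $j/w$. By Bernstein's inequality, it deviates from its mean by more than $m^{-\delta/3}j/w$ with probability at most $2\exp(-cjm^{\delta/3})$. A union bound over the possibilities and over $j$ gives (4), with $\varepsilon=Cm^{-\delta/3}$, in all states at once. Replacing $w$ by $|U|/d$ adds only $O(m^{-\delta})$ to $\varepsilon$. ∎

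## C Proof of Theorem 5.1

**Existence.** Apply Lemmas A.2 and A.3 under Assumption 2.1. For fixed $s$, they show that $x^*(s)$ is a uniform limit of profiles in $\mathcal K$ with means in $[0,s]$. These means converge by dominated convergence, and Fatou's lemma gives $x^*(s)\in\mathcal K$.

We have $x^*_1(s)=1-e^{-s}$. By induction, $(x_k^*)'(s)>0$ for $k\ge1$ and $s>0$. Define $t_k$ by $x^*_k(t_k)=1/2$. Let $\varphi_k(z)=x_k^*(t_k+z)$, extended by $0$ for $z<-t_k$. Membership in $\mathcal K$ gives $\overline{x^*(t_k)}=k+O(1)$. Together with (2), it yields
$$0<t_{k+1}-t_k\le C,\qquad\varphi_k(-z)+1-\varphi_k(z)\le Ce^{-cz}\quad(z\ge0).\tag{8}$$

Fix $h\ge0$ and put $D_k(s)=x^*_{k+1}(s+h)-x^*_k(s)$. We claim that, for $k\ge0$, $D_k$ is non-negative on an initial interval of $[0,\infty)$, possibly empty, and non-positive afterwards.

This holds for $k=0$ because $D_0<0$. For $k\ge1$ we have $D_k(0)\ge0$. By (6) and induction, $D_k\exp(\int_0^sB_k)$ is first non-decreasing and then non-increasing. This proves the claim.

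For $k\ge1$, $D_k(t_k)$ has the sign of $h-(t_{k+1}-t_k)$. Let $h$ tend to $t_{k+1}-t_k$ from each side. We obtain $\varphi_{k+1}\ge\varphi_k$ on $z\le0$ and $\varphi_{k+1}\le\varphi_k$ on $z\ge0$.

The $1$-Lipschitz functions $\varphi_k$ therefore converge locally uniformly to a non-decreasing $\varphi$, which obeys the tail bound in (8). Take a subsequence along which $t_k-t_{k-1}\to\tau$. The integral form of (1) then gives (5). So $\varphi$ is smooth, and $\tau>0$ because $\varphi$ is not constant.

Since $\varphi'\le1-\varphi$, we have $\varphi<1$. If $\varphi$ had a largest zero, (5) would give $\varphi'>0$ just before it, which is impossible. If $\varphi'(z)=0$, then $\varphi$ is constant on $[z,z+\tau]$, hence by induction on $[z,\infty)$. This is also impossible.

**Property 1.** By (5),
$$\tau=\int_{\mathbb R}\big(\varphi(z+\tau)^d-\varphi(z)^d\big)\,dz=\int_{\mathbb R}\sum_{j=0}^{d-1}\Big(\frac{\varphi(z)}{\varphi(z+\tau)}\Big)^j\varphi'(z)\,dz.$$
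The ratio lies strictly between $\varphi(z)$ and $1$, which gives both bounds. In particular $\tau>1$, so $\beta$ exists.

**Property 2.** Put $\gamma=\beta/\tau$, so that $\int_0^\tau e^{-\gamma s}ds=1$. Let $u=1-\varphi$. Integrating (5) from $z\ge0$ to $\infty$ gives
$$0\le\int_z^{z+\tau}u-u(z)\le d\,u(z)\int_z^\infty u\le Ce^{-cz}u(z).$$
Let $y(z)=e^{\gamma z}u(z)$ and $J(z)=\int_0^\tau y(z+s)\int_s^\tau e^{-\gamma r}\,dr\,ds$. Since $-u\le u'\le0$, we have $J\asymp y$. Integration by parts gives
$$J'(z)=e^{\gamma z}\Big(\int_z^{z+\tau}u-u(z)\Big)\in[0,\,Ce^{-cz}J(z)].$$
Hence $y\asymp J\asymp1$ on $[0,\infty)$.

For the other tail, put $L=-\ln\varphi$ and let $z\le0$. For $s\le z$ we have $\varphi(s)\le\min(\varphi(z),Ce^{cs})$. Therefore
$$\varphi(z-\tau)\le\int_{-\infty}^z\varphi^d\le C\varphi(z)^d(1+L(z)).$$
Thus $L(z-\tau)\ge dL(z)(1-CL(z)^{-1/2})$. Once $L$ is large it grows geometrically, so the product of the correction factors stays bounded away from $0$. Hence $L(-j\tau)\ge cd^j$.

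Conversely, $\varphi'+\varphi\ge\varphi(\cdot+\tau)^d$ gives $\varphi(z-\tau+h)\ge he^{-h}\varphi(z)^d$ for $h>0$. Iterating with $h=2^{-j}$ at step $j$ yields $L(1-j\tau)\le Cd^j$. Monotonicity of $L$ completes Property 2.

**Weighted norms.** Fix $a>0$ with $4a\tau\le\min(\alpha,\beta)$. Define
$$\chi(z)=\frac1{\cosh az},\qquad\|y\|_{(s)}=\sup_k\frac{|y_k|}{\chi(s-k\tau)},\qquad\mathcal C(K')=\{\text{profiles }x:\|x-H^0\|_{(0)}\le K'\}.$$
A bounded change of $s$ changes the norm by a bounded factor. By Property 2, both $\varphi'$ and $\varphi(1-\varphi)$ are $o(\chi)$ at $\pm\infty$.

Since $a<\gamma$, the number $\nu=\frac14\min(a,\,1-e^{-a\tau}-a)$ is positive. Taking limits as $z\to\pm\infty$ shows that
$$\chi'(z)-A\chi(z+\tau)+B\chi(z)\ge3\nu\chi(z)\tag{9}$$
in two cases: when $z\ge R$ and $A,B$ are close enough to $1$, and when $z\le-R$ and $A,B$ are close enough to $0$. We take $R$ so large that $\partial_1f$ and $-\partial_2f$ meet these conditions within a fixed small distance of $(\varphi(z+\tau),\varphi(z))$.

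Property 3 is the case $x=H^0$ of the next lemma, with $\theta_0=\Theta(H^0)$.

**Lemma C.1.** *For every $x\in\mathcal C(K')$, there is a number $\Theta(x)$, with $|\Theta(x)|\le C$, such that*
$$\|S_sx-W(\Theta(x)+s)\|_{(s)}\le Ce^{-cs}\qquad(s\ge0).$$
*The constants may depend on $K'$.*

*Proof.* Put $U_k^\pm(\theta,q)=\varphi(\theta-k\tau)\pm q\chi(\theta-k\tau)$. For $h,q\ge0$, call $x$ *$(\theta,h,q)$-trapped* if $U^-(\theta,q)\le x\le U^+(\theta+h,q)$.

*Step 1: barriers.* Let $q_s=qe^{-\nu s}$ and $U(s)=U^\pm(\theta+s\pm\Lambda(q-q_s),\,q_s)$. Write $z$ for the argument of $\varphi$ in $U_k(s)$. Then $\pm(U_k'-f(U_{k-1},U_k))$ equals
$$q_s\big[\Lambda\nu\varphi'(z)-\nu\chi(z)+(1\pm\Lambda\nu q_s)\chi'(z)-A\chi(z+\tau)+B\chi(z)\big],$$
where $A$ and $B$ are averages of $\partial_1f$ and $-\partial_2f$ along a segment.

Suppose that $q$ is small and $a\Lambda q\le1$. For $|z|\ge R$, the bracket is non-negative by (9). For $|z|\le R$, it is at least $\Lambda\nu\min_{[-R,R]}\varphi'-C$, with $C$ independent of $\Lambda$. Choose $\Lambda$ large, and then $q_*$ small. Lemma A.1 gives the following statement.

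(a) If $x$ is $(\theta,h,q)$-trapped and $q\le q_*$, then $S_sx$ is $(\theta',h',qe^{-\nu s})$-trapped, with $h'\le h+2\Lambda q$ and $|\theta'-\theta-s|\le\Lambda q$.

*Step 2: an initial trap.* There is $R_0$ such that $\varphi+q_*\chi\ge1$ on $[R_0,\infty)$. Let $\theta_1>R_0$ and $z=\theta_1-k\tau<R_0$. Then $k>0$, so $x_k\le2K'e^{-a\theta_1}e^{az}$. This is at most $q_*\chi(z)$ if $\theta_1$ is a large constant. The lower bound is symmetric.

Thus every $x\in\mathcal C(K')$ is $(-\theta_1,2\theta_1,q_*)$-trapped. Put $h_*=2\theta_1+2\Lambda q_*+1$.

*Step 3: squeezing.* We find constants $s_1,C_1$ such that the following holds for every small enough $\eta>0$.

(b) If $x$ is $(\theta,h,q)$-trapped and $h\le h_*$, then $S_{s_1}x$ is $\big(\theta',(1-\eta)h,\,C_1q+\frac{\eta h}{4\Lambda}\big)$-trapped, with $|\theta'-\theta-s_1|\le h$.

Choose $s_1$ so that $\varphi'(z')\le\chi(z'')/(4\Lambda)$ whenever $|z|\ge s_1$ and $z',z''\in[z-1,z+1]$. After shifting the levels, assume $\theta\in[0,\tau)$. Consider
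$$D^+(s)=W(\theta+h+s)-S_sx,\qquad D^-(s)=S_sx-W(\theta+s).$$
Each solves a system (6). Its propagator is positive, and is bounded in the weighted norms over time $s_1$. Since $D_0^+(0)+D_0^-(0)\ge ch$, one of the two terms is at least $ch/2$. We treat the case of $D^+$; the other is symmetric.

Let $z_k=\theta+h+s_1-k\tau$. The indices with $|z_k|\le s_1$ lie in an interval $[0,C]$, on which $A_k\ge c$ by Lemma A.1. Propagating the positive and negative parts of the initial data separately gives
$$D_k^+(s_1)\ge c_1h\,\mathbf 1(|z_k|\le s_1)-Cq\chi(z_k),\qquad D_k^-(s_1)\ge-Cq\chi(z_k-h).$$
Let $\eta\le\min(c_1,1/h_*)$. If $|z_k|\le s_1$, then $\varphi(z_k)-\varphi(z_k-\eta h)\le c_1h$. Otherwise this difference is at most $\eta h\,\chi(z_k-\eta h)/(4\Lambda)$. This proves (b).

*Step 4: iteration.* Require also $\eta h_*\le2\Lambda q_*$. Put $M=\max(4\Lambda C_1,\,2C_1h_*/q_*)$ and $E=h+Mq$. By Step 2 and (a), we reach $E\le h_*$ in bounded time.

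From such a trap, apply (b). The new amplitude is at most $q_*$, so we may then apply (a) for a time $s_2$. If $s_2$ is a large constant, the new value of $E$ is at most
$$(1-\eta/2)h+\frac M2q+Me^{-\nu s_2}\Big(C_1q+\frac{\eta h}{4\Lambda}\Big)\le(1-\eta/4)E.$$
In each such round, $\theta$ advances by the elapsed time plus $O(E)$. So $\theta$ minus the elapsed time converges exponentially fast to a bounded limit $\Theta(x)$. As $\varphi'\le C\chi$, the claim follows at the ends of the rounds. Statement (a) covers the remaining times. ∎

This proves Theorem 5.1. We record two linear estimates for later use. An *ideal counter* is the Markov chain on $\mathbb Z$ that jumps from $y$ to $y+1$ at rate $\varphi(s-y\tau)^{d-1}$ at time $s$.

**Lemma C.2.**

1. *For $x\in\mathcal C(K')$, solutions of the linearization of (1) along $S_sx$ satisfy $\|y(s)\|_{(s)}\le C\|y(s')\|_{(s')}$ for $s\ge s'\ge0$.*
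2. *An ideal counter $\tilde Y$ with $\tilde Y(s')=y$ satisfies, for all $k$ and $s\ge s'$,*
$$|\Pr(\tilde Y(s)\ge k)-W_k(s)|\le Ce^{a|s'-y\tau|-c(s-s')}.$$

*Proof.* For the first claim, write $x(s)=S_sx$ and $z=\Theta(x)+s-k\tau$. Gronwall's inequality covers a bounded time interval, so we may assume that $s'$ is large. The derivative $x'(s)$ solves the linearized equation. By Lemma C.1, $0\le x_k'\le C\chi(z)$, and $x_k'\ge c$ for $|z|\le R$. By (9), for large $\Lambda'$, the sequence
$$\Lambda'(1-e^{-\nu(s-s')})\,x_k'(s)+e^{-\nu(s-s')}\chi(z)$$
is a supersolution. It equals $\chi(z)$ at time $s'$ and stays below $C\chi(z)$. The comparison principle proves the claim.

For the second claim, put $z=s-k\tau$ and $P(z)=\varphi(z+\tau)^{d-1}$. Both $\Pr(\tilde Y(s)\ge k)$ and $W_k(s)$ solve $g_k'=P(z)(g_{k-1}-g_k)$. Let $\mathcal L\omega=\omega'-P\cdot(\omega(\cdot+\tau)-\omega)$. By (5),
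$$\mathcal L\big(\varphi(1-\varphi)\big)=P\cdot\big(\varphi(\cdot+\tau)-\varphi\big)^2>0.$$
Take $\omega=\chi+\Lambda'\varphi(1-\varphi)$ with $\Lambda'$ large. Then $\omega\asymp\chi$, and (9) gives $\mathcal L\omega\ge c\omega$. So $e^{-c(s-s')}\omega(z)$ is a supersolution. At time $s'$, the two solutions differ by at most $Ce^{a|s'-y\tau|}\omega(z)$. The comparison principle concludes. ∎

## D Proof of Theorem 5.2

**Lemma D.1.** *Under Assumption 4.1, there is $\rho=m^{-c}\ge\varepsilon$ with the following property. Let $t_1\ge n_0$ and $s_t=\theta(t_1)+(t-t_1)/w$. With probability at least $1-m^{-2}$, every $t\in[t_1,\,t_1+w\ln^2m]$ satisfies*
$$X(t)\in\mathcal K,\qquad\|X(t)-W(s_t)\|_1\le\rho.\tag{10}$$

*Proof.* Apply Lemma A.2 at every step from $t_1-n_0$ to the end of the interval. Apply Lemma A.3 at the $O(\ln m)$ times $t_1+(j-1)n_0$, $j\ge0$, in this range. The total failure probability is below $m^{-2}$.

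After a shift of levels, every profile in $\mathcal K$ lies in one fixed class $\mathcal C(K')$. Lemma C.1 therefore gives numbers $\theta^{(j)}$ such that
$$\|X(t)-W(\theta^{(j)}+t/w)\|_\infty\le m^{-c}\qquad\text{for }t_1+jn_0\le t\le t_1+(j+2)n_0.$$
These intervals overlap, and $c\min(1,|s-s'|)\le\|W(s)-W(s')\|_\infty\le|s-s'|$. Hence all the $\theta^{(j)}$ agree up to $Cm^{-c}\ln m$.

Both profiles have exponential tails, so passing to the $\ell^1$ norm costs a factor $O(\ln m)$. Comparing means at time $t_1$ then gives $\theta(t_1)=\theta^{(0)}+t_1/w+O(m^{-c})$. Decreasing $c$ completes the proof. ∎

**Property 1.** Take $t=t_1=T$ in Lemma D.1.

For the extremes, take $t_1=T-\lceil Lw\rceil$, where $L=C_0\ln m$ and $C_0$ is a large constant. Let $\zeta$ be the first time $t\ge t_1$ at which (10) fails, so $\Pr(\zeta\le T)\le m^{-2}$. We condition on $\mathcal F_{t_1}$ and assume $\zeta>t_1$.

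Since $X(t_1)\in\mathcal K$, all counters at time $t_1$ are within $C\ln m$ of $s_{t_1}/\tau$, with $C$ independent of $C_0$. On $\{\zeta>T\}$ we have $\bar Y(T)=s_T/\tau+O(1)$.

**Property 2.** Let $k^+$ be the least $k$ with $W_k(s_T)\le2\rho$. By Theorem 5.1,
$$k^+=s_T/\tau+\log_d\ln m+O(1).$$
On $\{\zeta>T\}$, (10) gives $Y_{\max}(T)\ge k^+-1$.

For the upper bound, note that $X_{k^+}(t_1)=0$ if $C_0$ is large. Also $X_{k^+}(t)\le3\rho$ for $t_1\le t<T\wedge\zeta$. For such $t$ and $k\ge k^+$, (4) with $g(y)=\mathbf 1(y\ge k)$ gives $\mathbb E_t\Delta X_{k+1}\le4\rho X_k(t)/w$. As $X_k$ is non-decreasing in time,
$$\mathbb EX_{k+1}(T\wedge\zeta)\le5\rho L\,\mathbb EX_k(T\wedge\zeta).$$
For some constant $j$, this yields $\mathbb EX_{k^++j}(T\wedge\zeta)\le m^{-2}$. A non-zero value of $X_k$ is at least $1/m$, so Markov's inequality proves Property 2.

**Property 3.** Fix a level $k$ such that $\lambda:=m(1-W_k(s_T))\ge1/m$. Let $g_t(y)$ be the probability that an ideal counter, at $y$ at time $s_t$, is below $k$ at time $s_T$. By the comparison principle, $g_t$ is non-increasing. Put
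$$N(t)=\sum_ug_t(Y_u(t)),\qquad N_2(t)=\sum_ug_t(Y_u(t))^2.$$
Then $N(T)$ is the number of counters below $k$. For large $C_0$, Lemma C.2 gives $g_{t_1}(Y_u(t_1))=\lambda/m+O(m^{-3})$ for all $u$. Hence $\lambda/2\le N(t_1)\le2\lambda$.

Let $t_1\le t<T\wedge\zeta$. Write $g=g_{t+1}$, $\nabla g(y)=g(y)-g(y+1)$ and $\pi(y)=W_y(s_t)^{d-1}$. Conditioning on the jumps of the ideal counter during a time $1/w$ gives
$$g_t=g-\frac\pi w\nabla g+O(g/w^2).$$

Each of $\nabla g$, $\nabla(g^2)$ and $(\nabla g)^2$ is a signed sum of at most four non-negative monotone functions bounded by $g$. For each of these three functions $h$, (4) and (10) give
$$w\mathbb E_t\sum_{u\in I}h(Y_u)=\sum_u\pi(Y_u)h(Y_u)+O(\rho N).$$
Put $R_t=w^{-1}\sum_u\pi(Y_u)(\nabla g(Y_u))^2$. Using $\nabla(g^2)=2g\nabla g-(\nabla g)^2$ and $|I|\le d$, we obtain
$$\mathbb E_t\Delta N=O(\rho N/w),\qquad\mathbb E_t\Delta N_2=R_t+O(\rho N/w),\qquad\operatorname{Var}_t(\Delta N)\le dR_t+O(\rho N/w).$$

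The first estimate gives $\mathbb EN(t\wedge\zeta)\le4\lambda$ for $t_1\le t\le T$. The second, with $0\le N_2\le N$, gives $\mathbb E\sum_{t_1\le t<T\wedge\zeta}R_t\le C\lambda$. The third then bounds the martingale part of $N$, so that
$$\mathbb E|N(T\wedge\zeta)-N(t_1)|\le C\rho L\lambda+C\sqrt\lambda.$$
By Markov's inequality,
$$\Pr(Y_{\min}(T)<k,\ \zeta>T)\le4\lambda,\qquad\Pr(Y_{\min}(T)\ge k,\ \zeta>T)\le C\rho L+C\lambda^{-1/2}.$$

Take $k=\lfloor s_T/\tau-\beta^{-1}\ln m\rfloor\pm j$, for an integer $0\le j\le(2\beta)^{-1}\ln m$. Theorem 5.1 gives $\lambda\asymp e^{\pm\beta j}$, which proves Property 3 in this range. Larger $j$ are covered by the term $m^{-c}$. ∎

## E Proof of Theorem 6.1

For an integer $\ell\ge1$, define the approximate asymptotic phase
$$\Theta_\ell(x)=\vartheta\big(\overline{S_\ell x}\big)-\ell.$$
It is non-decreasing on profiles, it increases by $\tau$ under a shift by one level, and $\Theta_\ell(W(s))=s$.

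The field $F$ is polynomial on the affine Banach space $\{x:\|x-H^0\|_{(0)}<\infty\}$, and $W$ is one of its trajectories. So $\vartheta$ is smooth, with periodic derivative. Write $\partial_k$ for the derivative in the coordinate direction $\mathbf e_k$.

**Lemma E.1.** *Uniformly in $x\in\mathcal C(K')$:*

1. *$\Theta_\ell(x)=\Theta(x)+O(e^{-c\ell})$ and $D\Theta_\ell(x)[F(x)]=1+O(e^{-c\ell})$.*
2. *For $j\le3$, the derivative $D^j\Theta_\ell(x)$ has norm at most $C\ell^j$ with respect to $\|\cdot\|_{(0)}$.*
3. *For $j=1,2$, $\partial_k^j\Theta_\ell(x)$ has a limit $\psi_k^{(j)}(x)$ as $\ell\to\infty$. After multiplication by $e^{-ja\tau|k|}$, the sequence is bounded and converges uniformly in $x$ and $k$.*

*Consequently, $\Theta$ and each $\psi_k^{(j)}$ are uniformly continuous on $\mathcal C(K')$.*

*Proof.* We have
$$D\Theta_\ell(x)[F(x)]=\vartheta'\big(\overline{S_\ell x}\big)\sum_kF_k(S_\ell x),$$
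and this expression equals $1$ on the wave. So the first claim follows from Lemma C.1.

For the second claim, let $y(s)=S_s(x+y_0)-S_sx$, with $y_0$ complex. By Lemma C.2 and variation of constants,
$$\|y(s)\|_{(s)}\le C\|y_0\|_{(0)}+C\int_0^s\|y(r)\|_{(r)}^2\,dr$$
as long as the norm stays below $1$. It therefore stays below $1$ up to time $\ell$ if $\|y_0\|_{(0)}<c/\ell$. On this ball, $\sum_ky_k(\ell)$ is a bounded holomorphic function of $y_0$. Cauchy's estimates and the chain rule prove the claim.

For the third claim, let $x,y$ belong to the convex set $\mathcal C(K'+1)$. On $[0,1]$, define $g(r)=(\Theta_{\ell+1}-\Theta_\ell)(x+r(y-x))$. The first two claims give $|g|\le Ce^{-c\ell}$ and $|g'''|\le C\ell^3$. Finite differences with step $e^{-c\ell/3}/2$ then give
$$|g'(0)|+|g''(0)|\le C\ell^3e^{-c\ell/3}.$$
This is summable in $\ell$. So the first two derivatives of $\Theta_\ell$ at $x$, in the direction $y-x$, are bounded and converge uniformly. By linearity and the parallelogram identity, the same holds in every direction $y-y'$ with $y,y'\in\mathcal C(K'+1)$.

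Finally, let $x\in\mathcal C(K')$ and $r=ce^{-a\tau|k|}$, with $c$ small. The profiles $y=(1-r)x+rH^k$ and $y'=(1-r)x+rH^{k-1}$ lie in $\mathcal C(K'+1)$, and $y-y'=r\mathbf e_k$. ∎

**One step.** Put $\ell=\lceil\ln^2m\rceil$ and $Z(t)=\Theta_\ell(X(t))$, so $Z(0)=\theta_0+o(1)$. By monotonicity, $0\le\Delta Z\le\tau$ always. Hence states outside $\mathcal K$ contribute only $O(m^{-4})$ to each moment of $\Delta Z$.

Suppose $x=X(t)\in\mathcal K$, and shift the levels so that $\bar x\in[0,1)$. Then $\mu_k\le Ce^{-4a\tau|k|}$, and both $X(t)$ and $X(t+1)$ lie in a fixed class $\mathcal C(K')$.

The incremented counters are tied. So $\Delta X=(j/m)\mathbf e_k$ for one level $k$ and some $1\le j\le d$. This jump has probability at most $d\mu_{k-1}$, and within $O(1/m)$ of
$$\pi_{k,j}(x)=\binom dj\mu_{k-1}^j\,x_k^{d-j}.$$

Expand $\Theta_\ell$ to second order, using (3) for the first-order term. By Lemma E.1, the remainder has expectation $O(\ell^3/m^3)$, and all sums over $k$ are dominated by geometric series. Uniformly on $\mathcal K$, we obtain
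$$\mathbb E_t\Delta Z=\frac1w+\frac{\hat b(x)+o(1)}{m^2},\qquad\operatorname{Var}_t(\Delta Z)=\frac{\hat v(x)+o(1)}{m^2},\qquad\mathbb E_t|\Delta Z|^3\le\frac C{m^3},\tag{11}$$
where
$$\hat b(x)=\frac12\sum_{k,j}j^2\pi_{k,j}\psi_k^{(2)}-d\binom d2\sum_k\psi_k^{(1)}\mu_{k-1}x_{k-1}^{d-2}(1-x_{k-1}),$$
$$\hat v(x)=\sum_{k,j}\pi_{k,j}\big(j\psi_k^{(1)}-d\big)^2.$$
Both functions are invariant under shifts of levels and bounded on $\mathcal K$.

**Averaging.** The functions $\hat b(W(s))$ and $\hat v(W(s))$ are continuous and $\tau$-periodic. Define
$$b=\frac1\tau\int_0^\tau\hat b(W(s))\,ds,\qquad\sigma^2=\frac1\tau\int_0^\tau\hat v(W(s))\,ds.$$
On the wave, every $\pi_{k,j}$ is positive. The equation $j\psi_k^{(1)}=d$ cannot hold for both $j=1$ and $j=2$. Hence $\sigma>0$.

When (10) holds, $X(t)$ and $W(s_t)$ both have tails $O(e^{-4a\tau|k|})$ after recentering. Their weighted distance is therefore $O(\rho^{3/4})$. By uniform continuity and domination,
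$$Z(t)=\theta(t)+o(1),\qquad\hat b(X(t))=\hat b(W(s_t))+o(1),\qquad\hat v(X(t))=\hat v(W(s_t))+o(1).\tag{12}$$

Split the steps after $n_0$ into blocks of length $\lfloor\tau w\rfloor$. By Lemma D.1 and (12), the average of $\hat b(X(t))$ over a block is $b+o(1)$, except with probability $m^{-2}$. So, uniformly in $T$,
$$\mathbb E\max_{t\le T}\Big|\sum_{i<t}\big(\hat b(X(i))\,\mathbf 1(X(i)\in\mathcal K)-b\big)\Big|\le o(1)\,T+Cm\ln m.\tag{13}$$
The same holds with $\hat v$ and $\sigma^2$ in place of $\hat b$ and $b$.

**Property 1.** We use the martingale functional central limit theorem [8] in the following form. Suppose that martingale differences $\xi_t^{(m)}$ satisfy, for every $r>0$,
$$\sum_{t\le rm^2}\mathbb E_{t-1}\big(\xi_t^{(m)}\big)^2\to\sigma^2r\ \text{ in probability},\qquad\sum_{t\le rm^2}\mathbb E\big|\xi_t^{(m)}\big|^3\to0.$$
Then $r\mapsto\sum_{t\le rm^2}\xi_t^{(m)}$ converges in law to $\sigma B$, locally uniformly.

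By (11) and (13), these conditions hold for the martingale part of $Z$, and the same estimates identify its drift. Thus, locally uniformly on $[0,\infty)$,
$$Z(\lfloor rm^2\rfloor)-dmr\ \Rightarrow\ \theta_0+br+\sigma B(r).\tag{14}$$
For fixed $r$, a union bound over $O(m)$ intervals in Lemma D.1 shows that, with probability $1-o(1)$, (12) holds for all $n_0\le t\le rm^2$. This proves Property 1.

**Property 2.** Given the counters, $e^*(T)\ge k$ has probability $X_k(T)^d+O(1/m)$. By (10) and (12), with probability $1-o(1)$ this equals $\varphi(Z(T)-k\tau)^d+o(1)$ for all $k$. The translates of $\varphi^d$ are uniformly bounded and uniformly Lipschitz. So (14) gives the claim, uniformly in $k$.

**Property 3.** By (11) and (13),
$$\mathbb EZ(T)=\frac Tw+\frac{(b+o(1))\,T}{m^2}+O(1).$$
The difference $|Z-\tau\bar Y|$ is at most $C$ on $\mathcal K$, and at most $C\ell$ always, by (2). Lemma A.2 then shows that its expectation is bounded. The same lemma gives $\mathbb E|e^*(T)-\bar Y(T)|\le C$. Property 3 follows.

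**Property 4.** For $T\le n_0$, use Lemma A.3. For $T\ge n_0$, Theorem 5.1, (10) and (12) give, with probability $1-o(1)$,
$$\|X(T)-x^*(T/w)\|_\infty=\|W(Z(T))-W(\theta_0+T/w)\|_\infty+o(1).$$
The norm on the right is comparable to $\min(1,|Z(T)-T/w-\theta_0|)$. If $T/m^2\to r$, then (14) shows that $Z(T)-T/w-\theta_0$ converges in law to $br+\sigma B(r)$. Since $\sigma>0$, this limit vanishes almost surely if and only if $r=0$. ∎
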